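\documentclass[12pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amssymb,mathrsfs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mF}{\mathscr{F}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\Om}{\Omega}
\newcommand{\Ds}{(-\Delta)^{s}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ran}{Ran}
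\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Analytic inclusions in the fractional Calder\'on problem]{H\"older stability and polynomial posterior contraction at analytic inclusions in the fractional Calder\'on problem with a single nonnegative measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the fractional Calder\'on problem with one nonnegative exterior datum, for measurable potentials lying between two known constants $0\le m<M$. In every dimension and for every $s\in(0,1)$, we prove H\"older stability in $L^1$ at each potential that equals $M$ on a compactly contained inclusion with real analytic boundary and $m$ around it. No regularity is required of the competing potential. The exponent may depend on the inclusion and cannot exceed $1/2$. In dimension $d\ge2$ the estimate fails for generic $C^\infty$ inclusions. For noisy point observations, Kow, Nurminen and Railo obtained logarithmic posterior contraction at smooth potentials. We show that priors of their type, under mild conditions on the covariance and the link function, contract polynomially at analytic inclusions. A Gaussian sieve prior attains the locally optimal exponent, and so does a confidence set that is honest over all admissible potentials. The main step is to construct a solution of a nonlocal transmission problem that has an analytic source and changes sign exactly on a prescribed interface.
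\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Fix $s\in(0,1)$ and a bounded smooth domain $\Om\subset\R^d$ with exterior $\Om_e=\R^d\setminus\overline\Om$. Given a potential $f\ge0$ and a nonzero datum $\phi\in C_c^\infty(\Om_e)$, let $u_f$ solve
\begin{equation}\label{eq:main}
(\Ds+f)u_f=0\ \text{ in }\Om,\qquad u_f|_{\Om_e}=\phi .
\end{equation}
The single-measurement fractional Calder\'on problem asks for $f$ given
\begin{equation}\label{eq:G}
G(f)=\Ds u_f|_{\mD},
\end{equation}
where $\mD$ is an open set at positive distance from $\Om$. Uniqueness goes back to \cite{GSU20} for infinitely many data and to \cite{GRSU20} for one. Under Sobolev or H\"older bounds the stability is logarithmic \cite{RS20,Rul21}, and a logarithm cannot be avoided in general \cite{RS18}. The error bounds of \cite{DRR26}, which allow discontinuous potentials, are also logarithmic.

Following the treatment of the classical problem in \cite{AN19}, Kow, Nurminen and Railo \cite{KNR25} considered $N$ noisy point values of $G(f)$. They passed a rescaled Gaussian process through a link function with bounded range, and proved that the posterior contracts at a rate $(\log N)^{-\mu}$ around smooth potentials. They also gave a logarithmic minimax lower bound, and they left uncertainty quantification open. At such a rate each further digit of accuracy is prohibitively expensive. One would therefore like to know whether there are natural infinite-dimensional families of potentials which the same procedure recovers much faster.

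We show that there are, and that the reason lies in the bounded range of the link function. Suppose that $\phi\ge0$ and that potentials take values in a known interval $[m,M]$. Let $f_A$ equal $M$ on an inclusion $A\Subset\Om$ with real analytic boundary, and $m$ elsewhere. Our main result is the estimate
\begin{equation}\label{eq:intro}
\norm{f-f_A}_{L^1(\Om)}\le C\norm{G(f)-G(f_A)}_{L^2(\mD)}^{\theta}\quad\text{for all measurable }m\le f\le M,
\end{equation}
where $C$ and $\theta>0$ depend on $A$. The shape and topology of $A$ are arbitrary. Since \eqref{eq:intro} asks nothing of $f$ beyond the two bounds, it applies to every posterior draw, and the procedure need not know that there is an inclusion. We deduce polynomial contraction rates and honest confidence sets of polynomial diameter at $f_A$. We also show that \eqref{eq:intro} fails at potentials that take intermediate values, that it fails at generic $C^\infty$ inclusions if $d\ge2$, and that $\theta\le1/2$.

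To our knowledge, earlier H\"older and Lipschitz estimates for the potential in \eqref{eq:main} restrict both potentials to a finite-dimensional set \cite{RSi19,HL20}. A general result for finite-dimensional analytic families is given in \cite{Car26}. Harrach and Lin \cite{HL26} recently showed that one nonnegative datum and one point value distinguish two \emph{ordered} nonnegative potentials. We use the same comparison identity, but our difference $f-f_A$ changes sign across $\partial A$. For the classical problem, inclusions of finite smoothness are determined with logarithmic stability and no better \cite{AD05,DR03}, and improved estimates for low Fourier modes of analytic differences of potentials appear in \cite{LTS26}. Posterior consistency for inclusions, given a stability estimate, is studied in \cite{AKRT24}.

The principle that pointwise bounds stabilize the recovery of a characteristic function is known as superresolution in the Markov moment problem \cite{Lew96,Put20}. One tests the difference of the unknowns against a function that changes sign on the interface. In the moment problem that function is a given polynomial. Here it has to solve an equation whose coefficient jumps on $\partial A$, it has to vanish on $\partial A$, and its source has to be analytic. Its construction (Proposition~\ref{prop:test}) is the core of the paper. We prescribe the trace on $\partial A$ through a Fredholm equation, built on an extension operator that preserves analyticity. We then show that solutions of this equation are analytic, using Angenent's parameter trick \cite{Ang90}. The argument is nonlocal in an essential way. For $s=1$ the available test functions solve $(-\Delta+f_A)v=0$, and the maximum principle forbids the required signs.

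The results are stated in Section~\ref{sec:results}. Section~\ref{sec:estimates} proves the deterministic theorems and Section~\ref{sec:stat} the statistical ones. The two principal ingredients of Section~\ref{sec:estimates} are proved in Appendix~\ref{sec:app}.

\subsection*{Notations}
We write $a\lesssim b$ if $a\le Cb$ with a constant that may depend on the fixed data of the problem and on the true potential, but not on the competing potential or on $N$. We write $a\simeq b$ if $a\lesssim b\lesssim a$. Analytic means real analytic. We set $\dd(x)=\dist(x,\R^d\setminus\Om)$ and let $\widetilde H^s(\Om)$ be the closure of $C_c^\infty(\Om)$ in $H^s(\R^d)$. The constant in the singular integral form of $\Ds$ is $C_{d,s}$. For $z\in\C^d$ we put $z^2=\sum_j z_j^2$.

\section{Main results}\label{sec:results}

The following hypotheses are in force throughout.

\begin{assumption}\label{ass:main}
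We have $d\ge1$ and $0<s<1$. The sets $\Om,\mO,\mD\subset\R^d$ are nonempty bounded smooth domains with $\mO\subset\Om$ and $\overline\Om\cap\overline\mD=\emptyset$. The datum $\phi\in C_c^\infty(\Om_e)$ is nonnegative and not identically zero. The constants $0\le m<M$ and the background $0\le q\in L^\infty(\Om\setminus\mO)$ are known.
\end{assumption}

The admissible potentials are
\[
\mF=\{f\in L^\infty(\Om): m\le f\le M\text{ in }\mO,\ f=q\text{ in }\Om\setminus\mO\}.
\]
The choice $\mO=\Om$ is allowed and gives \eqref{eq:intro}. For $\overline\mO\subset\Om$, $m=0$, $M=M_0$ and $q=1$, the class $\mF$ contains the parameter space of \cite{KNR25}. For measurable $A\subset\mO$, the \emph{two-phase potential} $f_A\in\mF$ equals $M$ on $A$ and $m$ on $\mO\setminus A$. We say that $f_0\in\mF$ is \emph{stable with exponent $\theta>0$} if there is $C>0$ such that
\begin{equation}\label{eq:stable}
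\norm{f-f_0}_{L^1(\Om)}\le C\norm{G(f)-G(f_0)}_{L^2(\mD)}^\theta\qquad\text{for all }f\in\mF .
\end{equation}

\subsection{H\"older stability at analytic inclusions}

\begin{definition}\label{def:incl}
A nonempty set $A$ is an \emph{analytic inclusion} if $A=\{x\in\overline\Om:p(x)<0\}$, where $p$ is analytic near $\overline\Om$, the gradient $\nabla p$ does not vanish on $\Gamma=\{x\in\overline\Om:p(x)=0\}$, and $A\cup\Gamma\subset\mO$. Smooth inclusions are defined in the same way with $p\in C^\infty$.
\end{definition}

Then $\Gamma=\partial A$. By Cartan's Theorem B \cite{Car57}, every open set $A\Subset\mO$ with analytic boundary has such a global defining function. For $d=1$ these sets are the finite unions of intervals with disjoint closures in $\mO$.

\begin{theorem}\label{thm:holder}
If $A$ is an analytic inclusion, then $f_A$ is stable with some exponent $\theta>0$.
\end{theorem}

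In particular, $\abs{A\triangle B}\lesssim\norm{G(f_A)-G(f_B)}_{L^2(\mD)}^\theta$ for every measurable $B\subset\mO$. The same proof covers an inclusion with value $m$ in a medium with value $M$. We denote by $\theta(A)$ the supremum of the exponents with which $f_A$ is stable. The next result shows how far Theorem~\ref{thm:holder} could be extended.

\begin{theorem}\label{thm:limits}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $f_0\in\mF$. The inverse of $G:\mF\to L^2(\mD)$ is continuous at $G(f_0)$, as a map into $L^1(\Om)$, if and only if $f_0$ is a two-phase potential.
\item Let $d\ge2$. Write the smooth inclusions near a given one $A_0$ as normal graphs $A_g$, where $g\in C^\infty(\partial A_0)$ has small supremum norm. The set of $g$ for which $f_{A_g}$ is stable with some exponent is meagre in the $C^\infty$ topology.
\item If $0<\abs A<\abs\mO$, then $f_A$ is not stable with any exponent $\theta>1/2$.
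\item Let $\overline\mO\subset\Om$. If $d=1$, then $f_A$ is stable with exponent $1/2$ for every analytic inclusion. In any dimension, every smooth inclusion is a $C^1$ limit of sets $A$ with $C^1$ boundary for which $f_A$ is stable with exponent $1/2$.
\end{enumerate}
\end{theorem}

We do not determine $\theta(A)$ for a general analytic inclusion when $d\ge2$.

\subsection{The statistical model}
As in \cite{KNR25}, we observe $Z^{(N)}=(Y_i,X_i)_{i=1}^N$, where
\[
Y_i=G(f)(X_i)+\sigma W_i .
\]
The $X_i$ have the uniform law $\mu$ on $\mD$, the $W_i$ are standard normal, all these variables are independent, and $\sigma>0$ is known. The law of $Z^{(N)}$ is $\mP_f^N$. We equip $\mF$ with the $L^1$ metric. A prior $\Pi_N$ on $\mF$ gives the posterior
\[
\mathrm d\Pi_N(f\mid Z^{(N)})\propto\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^N\big(Y_i-G(f)(X_i)\big)^2\Big)\rmd\Pi_N(f),
\]
whose mean we call $\overline f_N$. We say that the posterior \emph{contracts at $f_0$ with rate $r_N$} if, for some $L>0$,
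\[
\Pi_N\big(\norm{f-f_0}_{L^1(\Om)}>Lr_N\mid Z^{(N)}\big)\le N^{-1}\quad\text{and}\quad\norm{\overline f_N-f_0}_{L^1(\Om)}\le Lr_N
\]
with $\mP_{f_0}^N$-probability tending to one. Our priors are the laws of potentials equal to $\Phi\circ F_N$ in $\mO$, where $F_N$ is Gaussian and $\Phi$ is as follows.

\begin{assumption}\label{ass:link}
The link function $\Phi:\R\to[m,M]$ is continuous, and $M-\Phi(z)\lesssim1/z$ and $\Phi(-z)-m\lesssim1/z$ for $z\ge1$.
\end{assumption}

\subsection{Rescaled Gaussian priors}

\begin{theorem}\label{thm:rescaled}
Let $F'$ be a centered Gaussian random element of $C(\overline\mO)$ whose reproducing kernel Hilbert space $\mathcal H$ contains $H_0^k(\mO)$ for some integer $k\ge1$. Let $F_N=N^{-a}F'$ with $0\le a<1/2$, and let $\Phi$ satisfy Assumption~\ref{ass:link}. If $A$ is an analytic inclusion, then the posterior contracts at $f_A$ with rate
\[
N^{-\theta(1-2a)/(4k+2)}
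\]
for every exponent $\theta$ with which $f_A$ is stable.
\end{theorem}

This includes the prior of \cite{KNR25} with $\mathcal H=H_0^\alpha(\mO)$, $a=d/(4\alpha+4+2d)$ and the link function $\Phi(z)=M_0e^z/(M_0-1+e^z)$.

\subsection{Gaussian sieve priors}
A better exponent is obtained by inflating the prior. Let $e_1,\dots,e_J$ be an $L^2(\mO)$-orthonormal basis of the polynomials of degree at most $\lceil(\log N)^2\rceil$, and put
\begin{equation}\label{eq:sieve}
F_N=N\sum_{j=1}^J\xi_je_j,\qquad\xi_j\overset{\rm i.i.d.}\sim\mathcal N(0,1).
\end{equation}

\begin{theorem}\label{thm:sieve}
Let $F_N$ be given by \eqref{eq:sieve} and let $\Phi$ satisfy Assumption~\ref{ass:link}. If $A$ is an analytic inclusion, then the posterior contracts at $f_A$ with rate $\big((\log N)^{2d+1}/N\big)^{\theta/2}$ for every exponent $\theta$ with which $f_A$ is stable.
\end{theorem}

The prior does not depend on $A$, and the rate is $N^{-\theta/2}$ for every $\theta<\theta(A)$. For $d=1$ and $\overline\mO\subset\Om$ we obtain $N^{-1/4}(\log N)^{3/4}$.

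\subsection{Tightness of the polynomial rate}

\begin{theorem}\label{thm:lower}
Let $A$ be an analytic inclusion. There is $c>0$ such that, with $r_N=cN^{-1/4}$ and for all large $N$, some $f_N\in\mF$ satisfies
\begin{equation}\label{eq:twopoint}
\norm{f_N-f_A}_{L^1(\Om)}\ge r_N,\qquad\sup_B\abs{\mP_{f_N}^N(B)-\mP_{f_A}^N(B)}\le\tfrac14 .
\end{equation}
If $\theta>\theta(A)$, the same holds with $r_N=N^{-\theta/2}$ for infinitely many $N$.
\end{theorem}

By \eqref{eq:twopoint}, every estimator errs by at least $r_N/2$ with probability at least $3/8$ under one of $f_A$ and $f_N$. In this local two-point sense the exponent $\theta(A)/2$ in Theorem~\ref{thm:sieve} is optimal for each $A$.

\subsection{Uncertainty quantification}

\begin{theorem}\label{thm:conf}
For $0<\alpha<1$ and $N\ge2$ there are sets $\mathcal C_N(Z^{(N)})\subset\mF$ with
\[
\inf_{f\in\mF}\mP_f^N(f\in\mathcal C_N)\ge1-\alpha
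\]
and the following property. If $f_0$ is stable with exponent $\theta$, then on the event $\{f_0\in\mathcal C_N\}$,
\[
\diam_{L^1}\mathcal C_N\lesssim\Big(\frac{(\log N)^d}{\alpha N}\Big)^{\theta/2}.
\]
\end{theorem}

Coverage requires no smoothness, and the diameter is polynomially small at every analytic inclusion. The exponent is again optimal: any set with coverage $7/8$ on $\mF$ contains both potentials in \eqref{eq:twopoint} with $\mP_{f_A}^N$-probability at least $1/2$. The sets $\mathcal C_N$ are not credible sets, and we do not address the Bernstein--von Mises question raised in \cite{KNR25}.

\section{Estimates for the fractional Schr\"odinger equation}\label{sec:estimates}

\subsection{The forward problem}
For $0\le f\in L^\infty(\Om)$ and $F\in L^2(\Om)$, let $R_fF\in\widetilde H^s(\Om)$ be the solution of $(\Ds+f)R_fF=F$ in $\Om$. The operator $R_f$ is symmetric on $L^2(\Om)$. By the weak maximum principle it preserves positivity and satisfies $\abs{R_fF}\le R_0\abs F$. Put
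\[
\psi_0(x)=C_{d,s}\int\frac{\phi(y)}{\abs{x-y}^{d+2s}}\rmd y\quad(x\in\Om),\qquad Kw(x)=\int_\Om\frac{w(y)}{\abs{x-y}^{d+2s}}\rmd y\quad(x\in\mD).
\]
Then $\psi_0\simeq1$, because $\phi\ge0$, and
\begin{equation}\label{eq:rep}
u_f=\phi+w_f,\qquad w_f=R_f\psi_0,\qquad G(f)=\Ds\phi-C_{d,s}Kw_f .
\end{equation}
Subtracting the equations for two potentials gives
\begin{equation}\label{eq:diff}
w_f-w_{f_0}=-R_{f_0}\big((f-f_0)w_f\big).
\end{equation}

Let $\mX$ be the Banach space of $z\in C(\R^d)$ that vanish outside $\Om$ and have $\norm z_\mX=\sup_\Om\abs z/\dd^s<\infty$. We will use the Bernstein--Walsh--Siciak theorem \cite{Sic62,BG71} in the following form. If $S\subset\R^d$ is compact and $U\subset\C^d$ is a neighborhood of $S$, there are $C,c>0$ such that
\begin{equation}\label{eq:BW}
\inf_{\deg P\le n}\norm{g-P}_{L^\infty(S)}\le Ce^{-cn}\sup_U\abs g
\end{equation}
for all $n$ and all $g$ holomorphic in $U$.

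\begin{lemma}\label{lem:forward}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $R_f:L^\infty(\Om)\to\mX$ is compact. If $F_n\to0$ weakly-$*$ in $L^\infty(\Om)$, then $R_fF_n\to0$ in $\mX$.
\item We have $R_01\simeq\dd^s$, and $w_f\simeq\dd^s$ uniformly in $f\in\mF$.
\item For $f,f_0\in\mF$ we have $\norm{G(f)}_{L^\infty(\mD)}\lesssim1$ and $\norm{G(f)-G(f_0)}_{L^\infty(\mD)}\lesssim\norm{f-f_0}_{L^1(\Om)}$.
\item Uniformly in $f\in\mF$, the function $Kw_f$ lies within $Ce^{-cn}$ in $L^\infty(\mD)$ of a polynomial of degree at most $n$. For $0<\varepsilon<1/2$, the set $G(\mF)$ is covered by $\exp(C\abs{\log\varepsilon}^{d+1})$ balls of radius $\varepsilon$ in $L^\infty(\mD)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite[Theorem~1.2]{RoS14}, $\norm{R_0F/\dd^s}_{C^\beta(\overline\Om)}\lesssim\norm F_{L^\infty}$ for some $\beta>0$. Since $R_fF=R_0(F-fR_fF)$, this gives compactness. Weak continuity of $R_f$ on $L^2(\Om)$ identifies the limit in (i).

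For (ii), comparison with the explicit solutions $c(r^2-\abs{x-x_0}^2)_+^s$ in interior balls gives $R_01\gtrsim\dd^s$. Moreover $(\Ds+f)R_01=1+fR_01\simeq\psi_0$, so $w_f\simeq R_01$.

By symmetry, $\norm{R_{f_0}F}_{L^1}\le\int\abs FR_01\lesssim\norm F_{L^1}$. Now (iii) follows from (ii), \eqref{eq:rep} and \eqref{eq:diff}.

The functions $Kw_f$ are holomorphic and uniformly bounded in a fixed complex neighborhood of $\overline\mD$, so \eqref{eq:BW} applies. Taking $n\simeq\abs{\log\varepsilon}$ leaves us to cover a bounded set in a space of dimension $O(\abs{\log\varepsilon}^d)$. This proves (iv).
\end{proof}

\subsection{Stability estimates for the inverse problem}
The first ingredient says that each analytic moment of $w$ is determined by $Kw$ with H\"older stability.

\begin{lemma}\label{lem:moment}
Let $\psi$ be analytic near $\overline\Om$. There are $C>0$ and $\theta_1\in(0,1)$ such that
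\[
\Big|\int_\Om w\psi\rmd x\Big|\le C\norm{Kw}_{L^2(\mD)}^{\theta_1}\norm w_{L^1(\Om)}^{1-\theta_1}\qquad\text{for all }w\in L^1(\Om).
\]
\end{lemma}

The second provides one such moment that controls the whole difference of the potentials.

\begin{proposition}\label{prop:test}
Let $A$ be an analytic inclusion with defining function $p$. There is a function $\psi$, analytic near $\overline\Om$, such that $v=R_{f_A}\psi$ satisfies
\begin{equation}\label{eq:sign}
\sgn(p)\,v\ge c\,\abs p\,\dd^s\quad\text{in }\Om
\end{equation}
for some $c>0$. If $d=1$, one can take $\psi=K^*h$ with $h\in L^2(\mD)$.
\end{proposition}

Both are proved in Appendix~\ref{sec:app}.

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
Let $f\in\mF$ and $w=w_f-w_{f_A}$. The bounds in the definition of $\mF$ give $(f-f_A)p\ge0$. By \eqref{eq:sign}, Lemma~\ref{lem:forward}(ii) and \eqref{eq:diff},
\begin{equation}\label{eq:key}
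\mathcal J:=\int_\Om\abs{f-f_A}\,\abs p\,\dd^{2s}\rmd x\lesssim\int_\Om(f-f_A)w_fv\rmd x=-\int_\Om w\psi\rmd x .
\end{equation}
Since $\norm w_{L^1}\lesssim1$, Lemma~\ref{lem:moment} and \eqref{eq:rep} yield $\mathcal J\lesssim\norm{G(f)-G(f_A)}_{L^2(\mD)}^{\theta_1}$. The function $p$ vanishes simply on $\Gamma$, and $2s<2$, so $\abs{\{x\in\Om:\abs p\dd^{2s}\le t\}}\lesssim t^{1/2}$ for all $t>0$. Hence
\[
\norm{f-f_A}_{L^1(\Om)}\lesssim\inf_{t>0}\big(t^{1/2}+\mathcal J/t\big)\lesssim\mathcal J^{1/3},
\]
which is \eqref{eq:stable} with $\theta=\theta_1/3$.
\end{proof}

The upper bound on the exponent comes from the fact that $G(\mF)$ is convex, although $G$ is nonlinear.

\begin{lemma}\label{lem:mix}
Let $0<\abs A<\abs\mO$. For small $t>0$ there is $\tilde f_t\in\mF$ with $\norm{\tilde f_t-f_A}_{L^1(\Om)}\gtrsim t$ and $\norm{G(\tilde f_t)-G(f_A)}_{L^2(\mD)}\lesssim t^2$.
\end{lemma}

\begin{proof}
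As $\mO$ is connected, there is $\xi\in C_c^\infty(\mO;\R^d)$ with $\int_A\operatorname{div}\xi\ne0$. Put $T_t=\mathrm{id}+t\xi$, $j_t=\det DT_t$ and $f_t=f_A\circ T_t^{-1}\in\mF$. The function $W_t=w_{f_t}\circ T_t\in\widetilde H^s(\Om)$ satisfies, for all $\Psi\in\widetilde H^s(\Om)$,
\begin{multline*}
\frac{C_{d,s}}2\iint\frac{(W_t(x)-W_t(y))(\Psi(x)-\Psi(y))}{\abs{T_tx-T_ty}^{d+2s}}j_t(x)j_t(y)\rmd x\rmd y\\+\int_\Om f_AW_t\Psi j_t\rmd x=\int_\Om(\psi_0\circ T_t)\Psi j_t\rmd x .
\end{multline*}
The ratio $\abs{x-y}/\abs{T_tx-T_ty}$ is a smooth function of small $t$ with values in $L^\infty(\R^{2d})$. So these coercive forms depend smoothly on $t$, and the same is true of $W_t$ and of
\[
Kw_{f_t}(x)=\int_\Om W_t(y)\abs{x-T_ty}^{-d-2s}j_t(y)\rmd y .
\]
Define
\[
\tilde f_t=\frac{f_tw_{f_t}+f_{-t}w_{f_{-t}}}{w_{f_t}+w_{f_{-t}}}\in\mF .
\]
Adding the two equations shows that $w_{\tilde f_t}=\frac12(w_{f_t}+w_{f_{-t}})$. Therefore $G(\tilde f_t)=\frac12(G(f_t)+G(f_{-t}))=G(f_A)+O(t^2)$.

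The differences $f_{t}-f_A$ and $f_{-t}-f_A$ never have opposite signs, and they are supported in $\supp\xi$, where $w_{f_{\pm t}}\simeq1$. Thus $\abs{\tilde f_t-f_A}\gtrsim\abs{f_t-f_A}$. Finally, $\int(f_t-f_A)=(M-m)\,t\int_A\operatorname{div}\xi+O(t^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(i)--(iii)]
(i) We recall the antilocality of $\Ds$ \cite[Theorem~1.2]{GSU20}: if $z\in H^r(\R^d)$ for some $r\in\R$ and $z=\Ds z=0$ in a nonempty open set, then $z=0$. So $G(f)$ determines $w_f$, and it determines $f$ because $w_f>0$.

Suppose that $f_n\to f$ weakly-$*$ in $\mF$. The functions $w_{f_n}=R_0(\psi_0-f_nw_{f_n})$ are precompact in $\mX$, so $(f_n-f)w_{f_n}\to0$ weakly-$*$. By \eqref{eq:diff} and Lemma~\ref{lem:forward}(i), $G(f_n)\to G(f)$. Since $\mF$ is weakly-$*$ compact, it follows that $G(f_n)\to G(f_0)$ exactly when $f_n\to f_0$ weakly-$*$.

If $f_0=f_A$, such convergence gives $\norm{f_n-f_A}_{L^1}=\int_\mO(f_n-f_A)(1-2\cdot\mathbf 1_A)\to0$. If $f_0$ is not a two-phase potential, then $m+\eta\le f_0\le M-\eta$ on a set $S\subset\mO$ of positive measure, for some $\eta>0$. The potentials $f_0+\eta\mathbf 1_S\sgn\sin(nx_1)$ then converge to $f_0$ weakly-$*$ but not in $L^1$.

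(ii) We use Mandache's counting argument \cite{Man01,DR03}. Let $\mathcal Z_j$ be the set of $g$ for which \eqref{eq:stable} holds at $f_{A_g}$ with $C=j$ and $\theta=1/j$. By Lemma~\ref{lem:forward}(iii), the sets $\mathcal Z_j$ are closed and their union contains every stable $g$.

Suppose that $\mathcal Z_j$ contains $g_0+\{h\in C^\infty:\norm h_{C^k}<\eta\}$. Choose $L\simeq n^{d-1}$ bumps on $\partial A_0$ with disjoint supports, width comparable to $1/n$, and height a small multiple of $n^{-k}$. Adding any subset of them to $g_0$ gives $2^L$ elements of $\mathcal Z_j$. Their potentials are separated by $cn^{-k-d+1}$ in $L^1$, so their data are separated by $c'n^{-j(k+d-1)}$. Lemma~\ref{lem:forward}(iv) gives $n^{d-1}\lesssim(\log n)^{d+1}$, which is false for large $n$. Hence $\mathcal Z_j$ is nowhere dense.

(iii) This follows from Lemma~\ref{lem:mix}.
\end{proof}

Part (iv) is proved at the end of Appendix~\ref{sec:app}.

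\section{Statistical conclusions}\label{sec:stat}

\subsection{Posterior contraction}
We use the general contraction theorem of \cite{GGV00}, in its form for uniformly bounded regression functions \cite[Theorem~1.3.2]{Nic23}. Let $\delta_N\to0$ and $N\delta_N^2\to\infty$. Suppose that, for some $C>0$, the set $G(\mF)$ is covered by $e^{CN\delta_N^2}$ balls of radius $\delta_N$ in $L^2(\mu)$, and that
\[
\Pi_N\big(\norm{G(f)-G(f_0)}_{L^2(\mu)}\le C\delta_N\big)\ge e^{-CN\delta_N^2}.
\]
Then, for large $L$, the posterior mass of $\{\norm{G(f)-G(f_0)}_{L^2(\mu)}>L\delta_N\}$ is at most $e^{-N\delta_N^2}$ with $\mP_{f_0}^N$-probability tending to one.

\begin{proposition}\label{prop:contract}
Let $f_0$ be stable with exponent $\theta\le1$. Suppose that $\delta_N\to0$, that $N\delta_N^2\ge(\log N)^{d+1}$, and that
\begin{equation}\label{eq:mass}
\Pi_N\big(\norm{f-f_0}_{L^1(\Om)}\le C\delta_N\big)\ge e^{-CN\delta_N^2}
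\end{equation}
for all large $N$. Then the posterior contracts at $f_0$ with rate $\delta_N^\theta$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:forward}(iii) and (iv) verify the hypotheses just stated. Since \eqref{eq:stable} holds on all of $\mF$, the posterior mass outside an $L^1$ ball of radius $L'\delta_N^\theta$ about $f_0$ is at most $e^{-N\delta_N^2}\le N^{-1}$, with probability tending to one. On that event, convexity of the norm gives $\norm{\overline f_N-f_0}_{L^1}\le L'\delta_N^\theta+M\abs\mO N^{-1}\lesssim\delta_N^\theta$.
\end{proof}

To check \eqref{eq:mass} we use the following observation. Let $H$ be positive on $A$ and negative almost everywhere on $\mO\setminus A$. Suppose that $\abs{\{x\in\mO:\abs H\le t\}}\lesssim t^{1/k}$ for some $k\ge1$. Then, for $\tau\ge1$,
\begin{equation}\label{eq:saturate}
\norm{F-\tau H}_{L^2(\mO)}\lesssim1\quad\Longrightarrow\quad\norm{\Phi\circ F-f_A}_{L^1(\mO)}\lesssim\tau^{-1/(2k)} .
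\end{equation}
Indeed, the set $\{\abs H\le2\tau^{-1/2}\}\cup\{\abs{F-\tau H}\ge\tau^{1/2}\}$ has measure $O(\tau^{-1/(2k)})$. Outside it, $F$ has the sign of $H$ and $\abs F\ge\tau^{1/2}$, so Assumption~\ref{ass:link} gives $\abs{\Phi\circ F-f_A}\lesssim\tau^{-1/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:rescaled}]
Let $\varrho\in C^\infty(\overline\mO)$ be positive in $\mO$ and vanish simply on $\partial\mO$. Then $H=-p\varrho^k$ belongs to $H_0^k(\mO)\subset\mathcal H$ and is admissible in \eqref{eq:saturate}. The Cameron--Martin inequality \cite[Corollary~2.6.18]{GN21} gives
\[
\Pr\big(\norm{F_N-\tau H}_{L^\infty}\le1\big)\ge e^{-N^{2a}\tau^2\norm H_{\mathcal H}^2/2}\Pr\big(\norm{F'}_{L^\infty}\le1\big),
\]
and the last probability is positive. Choose $\tau=N^{k(1-2a)/(2k+1)}$ and $\delta_N=\tau^{-1/(2k)}=N^{-(1-2a)/(4k+2)}$. Then $N\delta_N^2=N^{2a}\tau^2$, so \eqref{eq:mass} holds. Proposition~\ref{prop:contract} completes the proof.
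\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
By \eqref{eq:BW}, for large $N$ there is $P=\sum_jc_je_j$ with $\norm{P+p}_{L^2(\mO)}\le1/N$. In particular, the vector $c=(c_j)$ has bounded Euclidean norm. Since $J\lesssim(\log N)^{2d}$,
\[
\Pr\big(\abs{\xi-c}\le1/N\big)\ge e^{-\abs c^2/2}\Pr\big(\abs{\xi_1}\le N^{-1}J^{-1/2}\big)^J\ge e^{-C(\log N)^{2d+1}} .
\]
On this event $\norm{F_N+Np}_{L^2(\mO)}\le2$. We apply \eqref{eq:saturate} with $H=-p$, $k=1$ and $\tau=N$. This gives \eqref{eq:mass} with $\delta_N^2=(\log N)^{2d+1}/N$, and Proposition~\ref{prop:contract} applies.
\end{proof}

\subsection{Optimality of the rates and confidence sets}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The Kullback--Leibler divergence between $\mP_f^N$ and $\mP_{f_A}^N$ equals $N\varepsilon^2/(2\sigma^2)$, where $\varepsilon=\norm{G(f)-G(f_A)}_{L^2(\mu)}$. By Pinsker's inequality, the second condition in \eqref{eq:twopoint} holds if $N\varepsilon^2\le\sigma^2/4$. For the first assertion we take $f_N=\tilde f_t$ from Lemma~\ref{lem:mix}, with $t$ a small multiple of $N^{-1/4}$.

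If $\theta>\theta(A)$, there are $f^{(j)}\in\mF$ with $\norm{f^{(j)}-f_A}_{L^1}>j\varepsilon_j^\theta$, where $\varepsilon_j=\norm{G(f^{(j)})-G(f_A)}_{L^2(\mu)}$. We have $\varepsilon_j>0$ because $G$ is injective, and $\varepsilon_j\to0$ because $\mF$ is bounded. For $N=\lfloor\sigma^2/(4\varepsilon_j^2)\rfloor$ and large $j$ we have $N^{-\theta/2}\le j\varepsilon_j^\theta$. So $f_N=f^{(j)}$ satisfies \eqref{eq:twopoint}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conf}]
Put $g_f=G(f)-\Ds\phi$. Let $\{h_j\}$ be an $L^2(\mu)$-orthonormal basis of the polynomials of degree at most $\lceil c^{-1}\log N\rceil$, with $c$ from Lemma~\ref{lem:forward}(iv). Define
\[
\hat g=\sum_j\Big(\frac1N\sum_{i=1}^N\big(Y_i-\Ds\phi(X_i)\big)h_j(X_i)\Big)h_j .
\]
There are $O((\log N)^d)$ coefficients. Each is unbiased and has variance at most $(\sigma^2+\norm{g_f}_{L^\infty}^2)/N$, and the truncation error is $O(1/N)$. Hence $\mathbb E_f\norm{\hat g-g_f}_{L^2(\mu)}^2\le C_0(\log N)^d/N$ for all $f\in\mF$. By Markov's inequality,
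\[
\mathcal C_N=\Big\{f\in\mF:\norm{\hat g-g_f}_{L^2(\mu)}^2\le\frac{C_0(\log N)^d}{\alpha N}\Big\}
\]
has the stated coverage. If $f_0\in\mathcal C_N$, the triangle inequality and \eqref{eq:stable} bound the $L^1$ distance from $f_0$ to every other element of $\mathcal C_N$.
\end{proof}

\appendix
\section{Technical proofs}\label{sec:app}

\subsection{Analytic moments}
The next proof is a quantitative form of the Kelvin transform argument for antilocality, which goes back to Riesz \cite{Rie38}. We use one elementary fact about polynomials. For every ball $B\subset\R^d$ there is $C_B\ge1$ such that the homogeneous parts $P_k$ of a polynomial $P$ of degree at most $n$ satisfy
\begin{equation}\label{eq:poly}
\sup_{\abs\omega=1}\abs{P_k(\omega)}\le C_B^{n+1}\norm P_{L^2(B)} .
\end{equation}
It follows by expanding $P$ in Legendre polynomials on a cube inside $B$.

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
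We may assume that $0\in\mD$ and $\norm w_{L^1}=1$. Put $\varepsilon=\norm{Kw}_{L^2(\mD)}\lesssim1$ and $\lambda=d/2+s$. Let $T_k$ be the homogeneous part of degree $k$ of the Taylor series of $Kw$ at $0$. As $Kw$ is holomorphic and bounded in a fixed complex ball, we have $t_k:=\sup_{\abs\omega=1}\abs{T_k(\omega)}\lesssim r_0^{-k}$ for some fixed $r_0>0$.

Let $C_1$ be the constant in \eqref{eq:poly} for the unit ball. Fix $r\le r_0/(2C_1)$ with $B_r(0)\subset\mD$. The polynomial $\sum_{k\le n}T_k(rx)$ has $L^2(B_1(0))$ norm $O(\varepsilon+(r/r_0)^n)$. Thus
\[
r^kt_k\lesssim C_1^n\varepsilon+2^{-n}
\]
for $k\le n$, by \eqref{eq:poly}. For $k>n$ the same bound follows from $t_k\lesssim r_0^{-k}$. Optimizing in $n$, we find $\theta_0>0$ such that
\begin{equation}\label{eq:taylor}
t_k\lesssim r^{-k}\varepsilon^{\theta_0}\qquad\text{for all }k .
\end{equation}

The generating function of the Gegenbauer polynomials gives
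\[
T_k(\omega)=\int_\Om w(y)\abs y^{-2\lambda-k}C_k^{\lambda}(\omega\cdot y/\abs y)\rmd y,\qquad\abs\omega=1 .
\]
Give the unit sphere its normalized measure. Let $\mathsf Z_l$ be the kernel of the orthogonal projection onto the spherical harmonics of degree $l$, and let $(a)_j$ be the rising factorial. Then
\begin{equation}\label{eq:gegen}
C_k^\lambda(\omega\cdot\omega')=\sum_{0\le j\le k/2}\frac{(d/2+s)_{k-j}\,(1+s)_j}{(d/2)_{k-j}\,j!}\,\mathsf Z_{k-2j}(\omega,\omega') .
\end{equation}
This is \cite[18.18.16]{DLMF} for $d\ge3$ and \cite[18.5.11]{DLMF} for $d=2$. For $d=1$, where $\mathsf Z_l=0$ if $l\ge2$, it reduces to $C_k^\lambda(\pm1)=(\pm1)^k(1+2s)_k/k!$.

Every coefficient in \eqref{eq:gegen} is at least $1$. On the sphere, a homogeneous polynomial $P$ of degree $k$ is a sum of spherical harmonics of degrees $k-2j$. Hence $P(\omega')=\int Q(\omega)C_k^\lambda(\omega\cdot\omega')\rmd\omega$ for some $Q$ with $\norm Q_{L^2}\le\sup_{\abs\omega=1}\abs{P(\omega)}$. Writing $y^*=y/\abs y^2$, we obtain
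\begin{equation}\label{eq:hommoment}
\Big|\int_\Om w(y)\abs y^{-2\lambda}P(y^*)\rmd y\Big|=\Big|\int QT_k\rmd\omega\Big|\le t_k\sup_{\abs\omega=1}\abs{P(\omega)} .
\end{equation}

As a function of $y^*$, the product $\abs y^{2\lambda}\psi(y)$ is analytic near the compact set $\{y^*:y\in\overline\Om\}$. By \eqref{eq:BW} it lies within $Ce^{-cn}$ of a polynomial of degree at most $n$ on that set. These polynomials are uniformly bounded on a fixed ball, so \eqref{eq:poly} controls their homogeneous parts. Summing \eqref{eq:hommoment} and using \eqref{eq:taylor}, we get
\[
\Big|\int_\Om w\psi\rmd y\Big|\lesssim C_2^n\varepsilon^{\theta_0}+e^{-cn}\qquad\text{for all }n .
\]
A second optimization in $n$ proves the lemma.
\end{proof}

\subsection{Construction of the test function}
We need three standard facts.

\smallskip
\noindent\textbf{(S) Interior regularity} \cite[Section~2]{RoS14}. Let $z\in L^\infty(\R^d)$ solve $\Ds z=F$ in an open set $U$, and let $U'\Subset U$. If $0\le\alpha<1$ and $0<\beta<\alpha+2s$ is not an integer, then
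\[
\norm z_{C^\beta(U')}\le C\big(\norm z_{L^\infty(\R^d)}+\norm F_{C^\alpha(U)}\big).
\]
For $\alpha=0$ the last norm is that of $L^\infty(U)$.

\smallskip
\noindent\textbf{(A) Analyticity.} Let $z\in L^\infty(\R^d)$. If $z$ is analytic in $U$, then so is $\Ds z$. If $d\ge2$, the converse holds too. To see this, let $\zeta_0\in C_c^\infty(U)$ equal $1$ near $x_0\in U$, and substitute $y+t\zeta_0(y)$ for $y$ in the integral for $\Ds z(x_0+t)$. The new kernel is independent of $t$ near its singularity, and the integral is holomorphic in small $t\in\C^d$. The same argument applies to the Riesz potential $I=(-\Delta)^{-s}$, whose kernel is $c\abs x^{2s-d}$. For the converse, $z-I(\zeta_0\Ds z)$ is $s$-harmonic near $x_0$, and it is therefore analytic there by the Poisson formula for a ball.

\smallskip
\noindent\textbf{(D) Density.} The space $\Ran K^*=\{K^*h:h\in L^2(\mD)\}$ is dense in $C^1(\overline\Om)$. Indeed, a functional that annihilates it is a distribution $T$ supported in $\overline\Om$ with $\Ds T=0$ in $\mD$. By antilocality, $T=0$.

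\begin{proof}[Proof of Proposition~\ref{prop:test}]
Write $f_0=f_A$, and let $\gamma$ denote restriction to $\Gamma$. Put $\nu=\nabla p/\abs{\nabla p}$ and $N_r=\{y+\rho\nu(y):y\in\Gamma,\ \abs\rho<r\}$. Fix $r$ so small that $N_{4r}\Subset\mO$ and $(y,\rho)$ are analytic coordinates near $\overline{N_{4r}}$. We denote these coordinates by $\kappa(x)\in\Gamma$ and $\rho(x)$. Choose $\zeta\in C_c^\infty(\Om)$ with $0\le\zeta\le1$ and $\zeta=1$ on $A\cup N_{4r}$.

\medskip
\noindent\emph{Step 1: a test function with a rough source.} Let
\[
v_*=\zeta p+(1-\zeta)R_01,\qquad\psi_*=(\Ds+f_0)v_*\big|_\Om .
\]
By Lemma~\ref{lem:forward}(ii), $v_*$ satisfies \eqref{eq:sign}. Since $v_*-R_01\in C_c^\infty(\Om)$, the function $\Ds v_*$ is smooth on $\overline\Om$. On $N_{4r}$ we have $f_0v_*=mp+(M-m)\min(p,0)$. Thus $v_*=R_{f_0}\psi_*$, where $\psi_*$ is bounded on $\Om$ and Lipschitz on $N_{4r}$. By mollification and the Weierstrass theorem, there are polynomials $Q_n$ such that
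\begin{equation}\label{eq:Qn}
\sup_n\norm{Q_n}_{L^\infty(\Om)}<\infty,\qquad Q_n\to\psi_*\ \text{ a.e.\ in }\Om\text{ and in }C^{1-s}(N_{3r}).
\end{equation}
By Lemma~\ref{lem:forward}(i), $R_{f_0}Q_n\to v_*$ in $\mX$. These functions need not vanish on $\Gamma$, and we correct this next.

\medskip
\noindent\emph{Step 2: an extension operator.} Let $\chi\in C_c^\infty(-2r,2r)$ equal $1$ on $[-r,r]$. Let $\zeta_1\in C_c^\infty(\R^d)$ equal $1$ near $\overline\Om$, with support in an open set where $p$ is analytic and has no zeros outside $\Gamma$. For $b\in C(\Gamma)$, let $U_b(x,\tau)$ be the Poisson extension of $\chi(\rho)\,b\circ\kappa$ to the half-space $\R^d\times[0,\infty)$. Define
\[
Eb(x)=\zeta_1(x)\,U_b\big(x,p(x)^2\big).
\]
This operator has the following properties.
\begin{enumerate}[label=(E\arabic*)]
\item $\gamma Eb=b$, and $E:C^\beta(\Gamma)\to C^\beta(\R^d)$ is bounded for $\beta\in[0,2)\setminus\{1\}$.
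\item $(1-\zeta)Eb\in C_c^\infty(\R^d)$, and each of its $C^k$ norms is $O(\norm b_{C(\Gamma)})$.
\item If $b\circ\kappa$ is analytic near $\Gamma$, then $Eb$ is smooth on $\R^d$ and analytic near $\overline\Om$.
\end{enumerate}
Property (E1) holds because Poisson extension preserves these H\"older classes \cite[Chapter~V, \S4]{Ste70}. Property (E2) holds because $p^2$ is bounded below on $\supp\zeta_1\setminus N_{4r}$. For (E3), note that $U_b$ is analytic where $\tau>0$. Near a point of $\Gamma\times\{0\}$, the Cauchy--Kovalevskaya theorem gives a harmonic function with the same values on $\{\tau=0\}$. Odd reflection of the difference continues $U_b$ analytically across $\{\tau=0\}$, and (E3) follows.

\medskip
\noindent\emph{Step 3: vanishing on the interface.} Define a bounded operator $\mathcal S:C(\Gamma)\to\mX$ by
\[
\mathcal Sb=\zeta Eb+R_{f_0}\big[\Ds\big((1-\zeta)Eb\big)-f_0\zeta Eb\big].
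\]
In the sense of distributions,
\begin{equation}\label{eq:Sb}
(\Ds+f_0)\mathcal Sb=\Ds Eb\quad\text{in }\Om .
\end{equation}
By (E1), (E2) and Lemma~\ref{lem:forward}(i), the operator $\gamma\mathcal S$ on $C(\Gamma)$ is the identity plus a compact operator. Its range $\mathcal R$ is therefore closed and has finite codimension.

Consider the linear map $\ell:Q\mapsto\gamma R_{f_0}Q+\mathcal R$ from polynomials to $C(\Gamma)/\mathcal R$. Fix a linear right inverse $\ell^{-1}$ on its finite-dimensional range. Since $\gamma R_{f_0}Q_n\to\gamma v_*=0$, the polynomials $\ell^{-1}\ell Q_n$ tend to zero in a fixed finite-dimensional space. Subtracting them from $Q_n$ preserves \eqref{eq:Qn} and makes $\gamma R_{f_0}Q_n\in\mathcal R$. By the open mapping theorem, there are $b_n\to0$ in $C(\Gamma)$ with $\gamma\mathcal Sb_n=-\gamma R_{f_0}Q_n$. The functions
\[
v_n=R_{f_0}Q_n+\mathcal Sb_n
\]
vanish on $\Gamma$ and converge to $v_*$ in $\mX$.

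\medskip
\noindent\emph{Step 4: the sign.} Put $z_n=v_n-v_*$. Then $z_n-Eb_n\to0$ uniformly on $\R^d$, and \eqref{eq:Sb} gives
\[
\Ds(z_n-Eb_n)=Q_n-\psi_*-f_0z_n\ \text{ in }\Om,\qquad\gamma(z_n-Eb_n)=-b_n .
\]
Suppose that $z_n\to0$ in $C^\alpha(N_{r'})$, where $0\le\alpha\le1-s$ and $r<r'\le3r$. Since $z_n$ vanishes on $\Gamma$ and $f_0$ is constant on each side of $\Gamma$, we also have $f_0z_n\to0$ in $C^\alpha(N_{r'})$. Let $r<r''<r'$ and $0<\beta<\alpha+2s$ with $\beta\ne1$. By (S), $z_n-Eb_n\to0$ in $C^\beta(N_{r''})$. Taking traces gives $b_n\to0$ in $C^\beta(\Gamma)$, and then (E1) gives $z_n\to0$ in $C^\beta(N_{r''})$.

Starting from $\alpha=0$, we reach $\alpha=1-s$ in finitely many steps, and one more step gives $z_n\to0$ in $C^1(N_r)$. Thus $\abs{z_n}\le o(1)\abs p$ on $N_r$. On $\Om\setminus N_r$ we have $\abs p\gtrsim1$ and $\abs{z_n}\le o(1)\dd^s$. So $v_n$ satisfies \eqref{eq:sign} for large $n$. We fix such an $n$ and write $v,Q,b$ for $v_n,Q_n,b_n$.

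If $d=1$, then $C(\Gamma)$ is finite-dimensional. By (D) we may take the $Q_n$ in $\Ran K^*$, and carry out Step~3 with $\Ran K^*$ in place of the polynomials and $\{0\}$ in place of $\mathcal R$. Then $b_n=0$, and $\psi=Q\in\Ran K^*$ has all the required properties. From now on $d\ge2$.

\medskip
\noindent\emph{Step 5: a holomorphic family of equations.} Extend $f_0v$ by zero and put $a=v-Eb+I(f_0v)$. This function is bounded and continuous on $\R^d$, and $\Ds a=Q$ in $\Om$ by \eqref{eq:Sb}. By (A) it is analytic in $\Om$. As $\gamma v=0$, we have
\begin{equation}\label{eq:system}
v=Eb-I(f_0v)+a,\qquad b=\gamma\big(I(f_0v)-a\big).
\end{equation}

We now move points parallel to $\Gamma$. Let $\eta\in C_c^\infty(-3r,3r)$ equal $1$ on $[-2r,2r]$. For small $t\in\R^d$, let $\Theta_t$ be the identity outside $N_{3r}$, and set
\[
\Theta_t\big(y+\rho\nu(y)\big)=y'+\rho\nu(y'),\qquad y'=\kappa\big(y+\eta(\rho)t\big),
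\]
on $N_{3r}$. This is a diffeomorphism that preserves $\Om$, $\rho$ and $f_0$. On $N_{2r}$ it satisfies $\kappa\circ\Theta_t=\Theta_t\circ\kappa$.

Since $\kappa$ and $\nu$ are analytic, $t\mapsto\Theta_t-\mathrm{id}$ extends to a holomorphic map from a ball in $\C^d$ into $C^1(\R^d;\C^d)$, vanishing at $t=0$. Also, $p(y+\rho\nu(y))/\rho$ is analytic and positive on $\Gamma\times[-3r,3r]$. Hence, for small complex $t$ and uniformly in $x,y\in\overline\Om$,
\begin{equation}\label{eq:complex}
(\Theta_tx-\Theta_ty)^2=\abs{x-y}^2\big(1+O(\abs t)\big),\qquad p(\Theta_tx)=p(x)\big(1+O(\abs t)\big).
\end{equation}
Let $J_t=\det D\Theta_t$, and let $c$ and $c'$ be the constants of the Riesz and Poisson kernels. Define
\begin{align*}
I_tV(x)&=c\int_\Om\big((\Theta_tx-\Theta_ty)^2\big)^{s-d/2}f_0(y)V(y)J_t(y)\rmd y,&&x\in\overline\Om,\\
E_tB(x)&=c'\int_{N_{2r}}\frac{p(\Theta_tx)^2\,\chi(\rho(y))\,B(\kappa(y))\,J_t(y)}{\big((\Theta_tx-\Theta_ty)^2+p(\Theta_tx)^4\big)^{(d+1)/2}}\rmd y,&&x\in\Om\setminus\Gamma .
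\end{align*}
By \eqref{eq:complex}, both kernels are holomorphic in $t$ and bounded by a fixed multiple of their absolute values at $t=0$. Cauchy's estimates then show that
\[
I_t:L^\infty(\Om)\to C(\overline\Om),\qquad E_t:C(\Gamma)\to L^\infty(\Om)
\]
are holomorphic families of bounded operators. The operator $I_0$ is compact, because its kernel is weakly singular. The map $t\mapsto a_t=a\circ\Theta_t\in C(\overline\Om)$ is holomorphic, because $a$ is analytic near $\overline{N_{3r}}$.

For real $t$, put $V_t=v\circ\Theta_t$ and $B_t=b\circ\Theta_t|_\Gamma$. A change of variables in \eqref{eq:system} gives $V_t=E_tB_t-I_tV_t+a_t$ and
\begin{equation}\label{eq:Bt}
B_t=\gamma(I_tV_t-a_t).
\end{equation}
Eliminating $B_t$, we arrive at
\begin{equation}\label{eq:Vt}
V_t+(1-E_t\gamma)I_tV_t=(1-E_t\gamma)a_t\quad\text{in }L^\infty(\Om).
\end{equation}

\medskip
\noindent\emph{Step 6: analyticity of the source.} At $t=0$ the operator on the left of \eqref{eq:Vt} is the identity plus a compact operator, so its kernel has finite dimension. Choose polynomials $P_1,\dots,P_L$ whose moments over $\Om$ separate the elements of that kernel. Define $\mathcal A_t:L^\infty(\Om)\to L^\infty(\Om)\times\C^L$ by
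\[
\mathcal A_tV=\Big(V+(1-E_t\gamma)I_tV,\ \Big(\int_\Om V\,(P_j\circ\Theta_t)\,J_t\rmd x\Big)_{j\le L}\Big).
\]
This family is holomorphic. The operator $\mathcal A_0$ is injective and Fredholm, so it has a bounded left inverse $\Lambda$, and $\Lambda\mathcal A_t$ is invertible for small $t$. For real $t$, the second component of $\mathcal A_tV_t$ is the constant vector $\mathbf m=(\int_\Om vP_j)_j$. Therefore
\[
V_t=(\Lambda\mathcal A_t)^{-1}\Lambda\big((1-E_t\gamma)a_t,\ \mathbf m\big).
\]
The right-hand side is holomorphic in $t$. By \eqref{eq:Bt}, the map $t\mapsto B_t\in C(\Gamma)$ has a holomorphic extension as well. Since $B_t(y)=b(\kappa(y+t))$ for $y\in\Gamma$, this says that $b\circ\kappa$ is analytic near $\Gamma$.

By (E3) and (A), the function $\psi=Q+\Ds Eb$ is analytic near $\overline\Om$. As $Eb$ is smooth, $\mathcal Sb\in\widetilde H^s(\Om)$, and \eqref{eq:Sb} gives $v=R_{f_0}\psi$.
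\end{proof}

\subsection{The exponent one half}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(iv)]
Let $A\Subset\mO$ have $C^1$ boundary. Suppose that there is $h\in L^2(\mD)$ such that $v=R_{f_A}K^*h$ is negative in $A$, positive in $\mO\setminus\overline A$, and satisfies $\abs v\gtrsim\dist(\cdot,\partial A)$ in $\mO$. Since $\overline\mO\subset\Om$, we have $w_f\simeq1$ in $\mO$. The identity in \eqref{eq:key} then gives
\[
\int_\mO\abs{f-f_A}\dist(x,\partial A)\rmd x\lesssim\Big|\int_\mD h\,K(w_f-w_{f_A})\rmd x\Big|\lesssim\norm{G(f)-G(f_A)}_{L^2(\mD)} .
\]
Splitting at $\dist(x,\partial A)=t$, we get $\norm{f-f_A}_{L^1}\lesssim t+t^{-1}\norm{G(f)-G(f_A)}_{L^2(\mD)}$ for all $t>0$. This is stability with exponent $1/2$. For $d=1$, Proposition~\ref{prop:test} provides $h$.

Now let $d$ be arbitrary and let $A_0$ be a smooth inclusion. Step~1 above does not use analyticity, so it provides $v_*$ and $\psi_*$ for $A_0$. By (D) we can choose $Q_n\in\Ran K^*$ satisfying \eqref{eq:Qn}. Put
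\[
g(x,z)=\begin{cases}mz+(M-m)\min(z,0),&x\in\mO,\\ q(x)z,&x\in\Om\setminus\mO .\end{cases}
\]
This function is nondecreasing and Lipschitz in $z$. Minimizing the associated strictly convex energy gives $v_n\in\widetilde H^s(\Om)$ with
\[
\Ds v_n+g(x,v_n)=Q_n\quad\text{in }\Om .
\]
The function $v_*$ solves the same equation with source $\psi_*$. So $v_n-v_*$ solves a linear equation with a bounded nonnegative potential, and $\abs{v_n-v_*}\le R_0\abs{Q_n-\psi_*}$. By Lemma~\ref{lem:forward}(i), $v_n\to v_*$ in $\mX$.

On $N_{3r}$ the function $g$ does not depend on $x$. Repeated use of (S) therefore bounds $v_n$ in $C^\beta(N_r)$ for some $\beta>1$, and hence $v_n\to p$ in $C^1(N_r)$. For large $n$, the boundary of $A_n=\{v_n<0\}$ is thus a $C^1$ normal graph over $\partial A_0$, and these graphs tend to $\partial A_0$ in $C^1$. Moreover $\abs{v_n}\gtrsim\dist(\cdot,\partial A_n)$ in $\mO$. Finally, $g(x,v_n)=f_{A_n}v_n$, so $v_n=R_{f_{A_n}}Q_n$. The first paragraph now applies to $A_n$.
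\end{proof}

\end{document}
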